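# Causal States of Nonunifilar Hidden Semi-Markov Processes with Piecewise-Analytic Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzen and Crutchfield found the causal states, statistical complexity, and entropy rate of processes generated by finite unifilar hidden semi-Markov models. We remove unifilarity, a step that in discrete time often produces fractal causal states. We consider irreducible finite models with piecewise-analytic densities and finite mean dwell time. Conditioned on the discrete record of past symbols and analytic pieces, the causal-state distribution is shown to be a countable mixture of absolutely continuous laws on analytic manifolds. The same holds without conditioning if that record is periodic, or if the states emitting a single symbol have linearly independent dwell-time densities on a single piece. Transition matrices need be neither positive nor invertible. In these two cases the statistical complexity dimension is the mean of a Jacobian rank, which we evaluate for almost every member of a fully connected family. Under an integrability condition, we also express the entropy rate as an integral over mixed states.

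## I. Introduction

Two numbers are commonly used to summarize a stationary process. Shannon's entropy rate $h_\mu$ measures how quickly it produces information [2]. The statistical complexity $C_\mu$ of Crutchfield and Young measures how much an optimal predictor must remember [3]. Both come from the *causal states*, the classes of pasts that give the same forecast. These are easy to find when a generator is *unifilar*, so that its output reveals its hidden state. Otherwise the predictor must track a posterior over hidden states, and Blackwell found that the law of this posterior can be singular [4]. Its geometry remains difficult in discrete time [5, 6]. Jurgens and Crutchfield therefore replaced the divergent $C_\mu$ by its rate of divergence, the *statistical complexity dimension* $d_\mu$ [7].

Spike trains, ion-channel currents, and single-molecule traces consist of discrete events with continuous durations. Building on the renewal case [8], Marzen and Crutchfield treated such processes using unifilar hidden semi-Markov models [1]. Their causal states are triples of hidden state, current symbol, and elapsed time, so they fill finitely many half-lines and have a density there. Their later work on inference retains unifilarity [9]. Yet the usual kinetic models of these systems are nonunifilar, since several hidden states share an observed level.

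Less is known about that case. The posterior of a partially observed continuous-time Markov chain is a piecewise-deterministic Markov process [10]. For randomly switched flows, the closest regularity results we know give an invariant density under a Lie-bracket condition at an accessible point [11, 12]. Those results do not settle our problem. Posterior updates can collapse dimensions, the bracket condition can fail, and the dimension can vary with the history.

Here, we extend the causal-state theorem of Ref. [1] to nonunifilar generators with piecewise-analytic densities. Theorem 1, the main result, says that the causal states have densities on countably many manifolds once the discrete part of the history is given. The conditioning can be dropped if one symbol, however rare, has sufficiently distinct dwell-time densities. It can also be dropped for unmarked point processes and two-level signals whose densities are analytic on $(0,\infty)$.

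We first define the generators. We then identify their causal states, prove Theorem 1, and deduce formulas for $d_\mu$. We finish with the entropy rate.

## II. Hidden Semi-Markov Processes and Their Nonunifilar Generators

An *event* $Y_n=(X_n,\tau_n)$ is a symbol from a finite alphabet $\mathcal A$ together with a duration. We take event boundaries to be visible. This is automatic when successive symbols differ, as in Ref. [1], and it includes unmarked point processes as the one-symbol case.

A *hidden semi-Markov model* (HSMM) has $d$ hidden states and nonnegative $d\times d$ matrices $A_x(t)$, for $x\in\mathcal A$ and $t>0$. The entry $[A_x(t)]_{ij}$ is the probability density that an event begun in state $i$ shows $x$, lasts for time $t$, and is followed by state $j$. Vectors are rows, $\mathbf 1$ is the column of ones, and $\bar A_x(t)=\int_t^\infty A_x$. Throughout, we assume that $T=\sum_x\bar A_x(0)$ is an irreducible stochastic matrix, with stationary vector $\pi$, and that the mean duration $m$ is finite.

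Two families are standard.

- *Diagonal models* have $[A_x(t)]_{ij}=\phi_i(t)T^{(x)}_{ij}$. These are the models of Ref. [1] without unifilarity.
- *Aggregated Markov chains* have $A_x(t)=e^{tQ_{xx}}Q_{x\bar x}$, padded with zeros. Here $Q_{xx}$ is the block of the rate matrix within level $x$, and $Q_{x\bar x}$ holds the exit rates.

Let $S_n$ be the hidden state at the start of event $n$. Let $P^0$ be the stationary law of $(S_n,Y_n)_{n\in\mathbb Z}$, which is ergodic. In the time-stationary process the present falls in event $0$ at an *age* $a$, with law

$$P(d\omega,da)=m^{-1}\,\mathbb 1[0<a<\tau_0]\,P^0(d\omega)\,da .\tag{1}$$

The past is $(Y_{<0},X_0,a)$. Two pasts have the same causal state when they induce the same law on the future. The *mixed state* $\eta_n=P^0(S_n=\cdot\mid Y_{<n})$ satisfies

$$\eta_{n+1}=\frac{\eta_nA_{X_n}(\tau_n)}{\eta_nA_{X_n}(\tau_n)\mathbf 1}.\tag{2}$$

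An HSMM is *piecewise analytic* if finitely many points cut $(0,\infty)$ into open intervals on which every $A_x$ is real analytic. This allows refractory periods, histograms, splines, and the usual parametric densities. A *letter* is a pair $(x,J)$, where $J$ is one of these intervals and $A_x\not\equiv0$ on $J$. We write $Z_n$ for the letter of event $n$. If there are no cut points, letters are just symbols.

A letter $(x,J)$ is *separated* if the complex linear span of $\{A_x(t):t\in J\}$ is spanned by rank-one matrices. In a diagonal model, this holds if the densities of the states that can emit $x$ are linearly independent on $J$. In an aggregated chain, it holds if $Q_{xx}$ has distinct eigenvalues.

## III. Causal Architecture

We begin with an exact description of the causal states. Let $P_j$ be the law of the event sequence started from hidden state $j$, and let $\mathcal L=\{y\in\mathbb R^d:\sum_jy_jP_j=0\}$. Define

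$$F(\theta)=\frac{\int_0^\infty e^{-\theta s}\,\eta_0A_{X_0}(a+s)\,ds}{\eta_0\bar A_{X_0}(a)\mathbf 1},\qquad \theta>0 .\tag{3}$$

For diagonal models, the following condition plays the role of the non-Poisson assumption in Ref. [1].

**(C)** Every $\phi_i$ is analytic on $(0,\infty)$. For each $x$, no nontrivial linear combination of the densities of states that can emit $x$ extends analytically across $t=0$.

Condition (C) implies linear independence. Linearly independent inverse-Gaussian or log-normal densities satisfy it, because all their derivatives vanish at $0$.

**Proposition 1.** *The causal state of any HSMM is the pair $(X_0,\,F \bmod \mathcal L)$. For a diagonal model satisfying (C), it is the triple $(p,X_0,a)$, where $p=P^0(S_0=\cdot\mid Y_{<0},X_0)$.*

**Proof.** By Eq. (1), given the past, the remaining duration $s$ and the next hidden state $j$ have density $[\eta_0A_{X_0}(a+s)]_j/\eta_0\bar A_{X_0}(a)\mathbf 1$. So, for any measurable set $B$ of event sequences,

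$$\mathbb E\big[e^{-\theta s}\,\mathbb 1[Y_{\ge1}\in B]\;\big|\;\text{past}\big]=\sum_jF_j(\theta)P_j(B).\tag{4}$$

These numbers and $X_0$ determine the law of the future, and are determined by it. This proves the first claim.

In a diagonal model $(p,X_0,a)$ determines $F$, and $s$ has density proportional to $\sum_ip_i\phi_i(a+s)$. Suppose that $(p,a)$ and $(p',a')$ give the same density, with $a\le a'$. By analyticity, $\sum p_i\phi_i(t)=c\sum p'_i\phi_i(t+a'-a)$ for all $t>0$. If $a<a'$, the right side extends across $0$, contradicting (C). So $a=a'$, and linear independence gives $p=p'$. This argument also applies to signed $p$ and $p'$. ∎

When the past determines the hidden state, $p$ is a point mass and we recover the triple of Ref. [1]. In general, $p$ depends on infinitely many durations. The substantive question is which values the causal state takes and how they are distributed.

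For piecewise-analytic models, finitely many coordinates suffice. Choose finitely many sets $B$ such that the functionals $y\mapsto\sum_jy_jP_j(B)$ have common kernel $\mathcal L$. For each symbol and each interval of ages, Eq. (4) is an analytic function $\beta(\zeta,\theta)$ of $\theta$ and $\zeta=(\eta_0,a)$. The parameter $\zeta$ ranges over the connected manifold where $\eta_0\mathbf 1=1$ and the denominator of Eq. (3) is positive.

Sontag proved the following for any analytic $\beta(\zeta,\theta)$ on a product of connected analytic manifolds: there are finitely many values of $\theta$ such that two parameters agreeing at those values agree at all $\theta$ [13, Thm. 2]. To compare ages in different intervals, apply this to $c\,(\beta(\zeta,\theta)-\beta(\zeta',\theta))$ with parameter $(\zeta,\zeta',c)$, and compare $c=1$ with $c=0$. Adding a coordinate for $X_0$, we may thus identify the causal state with a point $\sigma\in[0,1]^D$.

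By Eq. (2), once $\eta_{-n}$ and the symbols are fixed, $\sigma$ is an explicit function of $(\tau_{-n},\dots,\tau_{-1},a)$. The rank of its Jacobian is nondecreasing in $n$ and at most $d$. Put

$$\kappa=\lim_{n\to\infty}\operatorname{rank}\frac{\partial\sigma}{\partial(\tau_{-n},\dots,\tau_{-1},a)} .$$

Call $\sigma$ *rectifiable* under a given law if countably many sets of pasts cover almost all pasts, with the following property. On each set, $\kappa$ equals a constant $k$, and the distribution of $\sigma$ is absolutely continuous with respect to volume on a $k$-dimensional analytic submanifold.

**Theorem 1.** *Let the HSMM be piecewise analytic.*

*(a) For almost every letter history $Z_{<0}$, the causal state is rectifiable under $P(\,\cdot\mid Z_{<0})$.*

*(b) The causal state is rectifiable under $P$ if at least one letter is separated, or if the letter sequence is periodic.*

The proof shows that the remote past moves the mixed state only along directions that durations can also reach, up to countably many choices. It adapts four known ideas. Step 1 is the minimal-rank reduction familiar from matrix semigroups. Step 2 uses the maximal-rank argument of control theory [14]. Step 4 uses the atomicity of tails of finite Markov chains [15] and a coupling version of metric ergodicity [16].

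We also use these standard facts about complex linear algebraic groups [17, §§1, 2, 7] and Lie algebras [18, §6].

- The Zariski closure, in the general linear group, of a semigroup is a group.
- Orbits are smooth and locally closed. The product of an algebraic subgroup with a normal algebraic subgroup is algebraic.
- There is a smallest algebraic subgroup whose Lie algebra contains a given subspace, and it is connected.
- If $K$ is connected and normal in $G$, and $G^\circ$ is the identity component, the commutator group $(G^\circ,K)$ is algebraic with Lie algebra $[\mathfrak g,\mathfrak k]$.
- An irreducible Lie algebra of matrices is reductive. Duals and tensor products of finite-dimensional semisimple modules are semisimple.

**Proof.** A periodic letter sequence has finitely many histories, so that case follows from (a). We prove (a) and the separated case together.

*Step 1: Reduction to invertible updates.*

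For a word $u$ of letters, let $A_u(s)$ be the product of the corresponding matrices. Its durations $s$ range over a product of intervals. The empty word gives the identity. Call $u$ *allowed* if $A_u\not\equiv0$, which means that it has positive probability. By analyticity, $A_u(s)$ attains its maximal rank at almost every $s$.

Let $r$ be the least maximal rank among nonempty allowed words, and let $w$ attain it. Every allowed word containing $w$ then has maximal rank $r$. By irreducibility we may lengthen $w$ so that it labels a closed path of hidden states. All its powers are then allowed. Put $W=ww$.

By Fubini's theorem we can choose durations $t^0,t^1$ for $w$ with two properties:

- The matrix $E=A_w(t^0)A_w(t^1)$ has rank $r$.
- Whenever $wuw$ is allowed, $A_w(t^1)A_u(s)A_w(t^0)$ has rank $r$ for almost every $s$.

Let $V$ be the row space of $E$, and define $g(u,s):V\to V$ by $v\mapsto vA_u(s)E$. The matrix $E$ has the row space of $A_w(t^1)$ and the left kernel of $A_w(t^0)$. So $g(u,\cdot)$ is invertible almost everywhere if $wuw$ is allowed, and is zero otherwise. Moreover,

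$$g(u,s)\,g(u',s')=g\big(uWu',(s,t^0,t^1,s')\big).\tag{5}$$

Thus the invertible $g(u,s)$ form a semigroup $\Gamma$. Let $G$ be its Zariski closure in $GL(V_{\mathbb C})$, with Lie algebra $\mathfrak g$.

Let $\mathcal W_n$ be the set of realizations in which the letters just before event $n$ spell $W$, and let $t$ be their durations. Almost surely $g(W,t)$ is invertible. Then $VA_W(t)$ has dimension $r$, so it is the whole row space of $A_W(t)$ and contains $\eta_n$. It follows that $\eta_nE\neq0$. Let $\lambda_n$ be the point it spans in the projective space $\mathbb P(V)$. For any vector $v$ spanning $\lambda_n$,

$$\eta_n\propto v\,g(W,t)^{-1}A_W(t).\tag{6}$$

Suppose that $\mathcal W_{n'}$ also holds, with $n'>n$. If events $n,\dots,n'-1$ have letters $u$ and durations $s$, then

$$\lambda_{n'}=\lambda_n\,g(W,t)^{-1}g\big(Wu,(t,s)\big).\tag{7}$$

The last factor is nonzero, and hence almost surely invertible.

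*Step 2: Directions reached by varying durations.*

Where $g=g(u,s)$ is invertible, let $\mathfrak n(u,s)$ be the real span of the operators $g^{-1}\partial g/\partial s_i$. Let $\mathfrak n\subset\mathfrak g$ be the sum of all these spaces. For invertible $g'=g(u',s')$, Eq. (5) gives

$$g'^{-1}\mathfrak n(u,s)\,g'+\mathfrak n(u',s')\subset\mathfrak n\big(uWu',(s,t^0,t^1,s')\big).\tag{8}$$

So $\Gamma$ normalizes $\mathfrak n$, the group $G$ normalizes $\mathfrak n_{\mathbb C}$, and $\mathfrak n_{\mathbb C}$ is an ideal of $\mathfrak g$.

Let $N$ be the connected real Lie subgroup of $GL(V)$ with Lie algebra $\mathfrak n$. Its orbits in $\mathbb P(V)$ are immersed analytic manifolds. Let $M$ be the smallest algebraic subgroup of $G$ whose Lie algebra $\mathfrak m$ contains $\mathfrak n_{\mathbb C}$. It is connected, normal, defined over $\mathbb R$, and contains $N$. We need four facts.

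(i) *On each of the countably many components of the set where $g(u,\cdot)$ is invertible, it moves analytically within one coset of $N$.* This holds because its logarithmic derivatives lie in $\mathfrak n$.

(ii) *All invertible values of $g(u,\cdot)$ lie in one coset of $M$.* Fix an invertible value $g(u,s_0)$. A polynomial vanishing on $g(u,s_0)M$ vanishes at $g(u,s)$ near $s_0$ by (i), and hence for all $s$.

(iii) *We have $[\mathfrak g,\mathfrak m]\subset\mathfrak n_{\mathbb C}$.* The kernel of the action of $G$ on $\mathfrak g/\mathfrak n_{\mathbb C}$ is algebraic, and its Lie algebra contains $\mathfrak n_{\mathbb C}$. So this kernel contains $M$.

(iv) *There is an allowed word $z=Wu_*W$ such that, for almost every $(t,s,t')$, the operator $g=g(z,(t,s,t'))$ is invertible and its derivatives in $s$ alone span $g\mathfrak n$.*

To prove (iv), choose $(u_*,s_*)$ maximizing $\dim\mathfrak n(u,s)$. Apply Eq. (8) with $(u',s')=(u_*,s_*)$. Maximality gives $g'^{-1}\mathfrak n(u,s)g'\subset\mathfrak n(u_*,s_*)$ for every $(u,s)$, so $\mathfrak n(u_*,s_*)=\mathfrak n$. At $t=t'=(t^0,t^1)$ we have

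$$g(z,(t,s,t'))=g(\emptyset)\,g(u_*,s)\,g(\emptyset),$$

where $g(\emptyset)\in\Gamma$. So the assertion holds at one point, and by analyticity it holds almost everywhere.

*Step 3: One separated letter gives $[\mathfrak g,\mathfrak g]\subset\mathfrak n_{\mathbb C}$.*

Let $\mathfrak B$ be the unital associative algebra generated by $\mathfrak n_{\mathbb C}$. By irreducibility, some word $u$ contains the separated letter and has $wuw$ allowed. Fix $s_0$ with $g(u,s_0)$ invertible. The operators $g(u,s_0)^{-1}g(u,s)$ lie in $N\subset\mathfrak B$ for $s$ near $s_0$, and hence in $\mathfrak B$ for all $s$.

The durations vary independently, so the span of the $A_u(s)$ is spanned by products with one factor from the span of each letter. The factor from the separated letter can be taken to have rank one. Taking $s=s_0$, we see that the identity is a sum of rank-one elements of $\mathfrak B$.

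A rank-one element of $\mathfrak B$ acts nontrivially on at most one factor of an $\mathfrak n_{\mathbb C}$-composition series of $V_{\mathbb C}$. If two factors were isomorphic, every such element would vanish on both, and so would the identity. The factors are therefore pairwise nonisomorphic.

Now take a $\mathfrak g$-composition series, with factors $U_1,\dots,U_b$. The image of $\mathfrak g$ on $U_i$ is reductive, so it is the sum of the image of $\mathfrak n_{\mathbb C}$ and a commuting ideal. The sum of all copies of one irreducible $\mathfrak n_{\mathbb C}$-submodule of $U_i$ is then $\mathfrak g$-invariant, and so equals $U_i$. By the previous paragraph, the $U_i$ are irreducible and pairwise nonisomorphic over $\mathfrak n_{\mathbb C}$.

Let $\mathfrak p$ be the space of operators that preserve this series and have trace zero on every $U_i$. Each $\operatorname{Hom}(U_i,U_j)$ is a semisimple $\mathfrak n_{\mathbb C}$-module. By Schur's lemma, the only trivial summands are the scalars when $i=j$. So $\mathfrak p$ has no trivial composition factor.

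Finally, $[\mathfrak g,\mathfrak g]\subset\mathfrak p$. Since $\mathfrak n_{\mathbb C}$ is an ideal, it acts trivially on $[\mathfrak g,\mathfrak g]/([\mathfrak g,\mathfrak g]\cap\mathfrak n_{\mathbb C})$. This quotient must therefore vanish.

*Step 4: The past selects among countably many $N$-orbits.*

We work under $P^0$ and treat the two cases in parallel.

- For (a), let $\mathcal I_n$ be the $\sigma$-field generated by $Z_{<n}$, and let $K=M$.
- For the separated case, let $\mathcal I_n$ be trivial, and let $K=G^\circ$.

In both cases $K_1=(G^\circ,K)$ is normal in $G$ and defined over $\mathbb R$. Its Lie algebra lies in $\mathfrak n_{\mathbb C}$, by (iii) or by Step 3. We prove the following.

**Claim.** *On $\mathcal W_n$, the law of $\lambda_n$ given $\mathcal I_n$ is almost surely carried by countably many $N$-orbits.*

We first prove this for $K$-orbits. Orbits of an algebraic group are locally closed. They are therefore separated by countably many invariant Borel sets, namely the saturations of a countable base of open sets.

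In the separated case, Eq. (7) shows that the $G$-orbit of $\lambda_n$ is the same at every occurrence of $W$. By ergodicity this orbit is almost surely constant. It is a finite union of $G^\circ$-orbits.

In case (a), Eq. (7) and (ii) show that the $M$-orbit of $\lambda_0$ is a function of $(Z_{<0},Y_{<-n})$ for every $n$. Let $\xi$ be a finite-valued measurable function of that orbit, set to a constant off $\mathcal W_0$. Given $Z_{<0}$ and $S_{-n}$, the events before $-n$ are independent of the others. Hence

$$\mathrm I[\xi;Y_{-n},\dots,Y_{-1}\mid Z_{<0}]\le\log d .$$

Since $\xi$ is a function of $Y_{<0}$, letting $n\to\infty$ gives $\mathrm H[\xi\mid Z_{<0}]\le\log d$. Let $\xi$ run through the increasing finite partitions generated by the separating sets. A nonatomic part in the conditional law of the orbit, present with positive probability, would make these entropies diverge. So that law is almost surely atomic.

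Next we pass from $K$ to $K_1$. The Lie group $K/K_1$ is connected and abelian, and $G$ acts on it by conjugation through the finite group $G/G^\circ$. Give it a Riemannian metric invariant under translations and under this action. Let $|h|$ be the distance from $hK_1$ to the identity, and set

$$\delta(\lambda,\lambda')=\inf\{|h|:h\in K,\ \lambda h=\lambda'\},\qquad\inf\emptyset=\infty .$$

This is a $G$-invariant extended pseudometric. Its open balls are Borel, and every $K$-orbit is $\delta$-separable. The product of a stabilizer with $K_1$ is closed, so $\delta(\lambda,\lambda')=0$ implies $\lambda'\in\lambda K_1$.

To *split at $k$*, keep $S_k$ and $Y_{\ge k}$, and independently redraw $Y_{<k}$ from its law given $(\mathcal I_k,S_k)$. By the Markov property, the new event sequence has the original law. Denote its projective points by $\lambda'_n$.

Split at $-n$ and let $n\to\infty$. On $\mathcal W_0$,

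$$\delta(\lambda_0,\lambda_0')\to0\quad\text{in probability}.\tag{9}$$

Indeed, given $\mathcal I_0$, the point $\lambda_0$ is a measurable function of $Y_{<0}$ with values in a $\delta$-separable set. It is therefore a limit in probability of functions of finitely many recent events. The two copies have the same law, share $\mathcal I_0$, and eventually share those events. This proves Eq. (9).

Now split at $0$, put $\ell=|W|$, and let

$$\mathcal B=\mathcal W_\ell\cap\{\delta(\lambda_\ell,\lambda'_\ell)>\varepsilon\}.$$

On $\mathcal B\cap\mathcal W_n$ with $n>\ell$, Eq. (7) moves both points by the same element of $G$, so $\delta(\lambda_n,\lambda'_n)>\varepsilon$. By Eq. (9) and stationarity, $\Pr(\mathcal B\cap\mathcal W_n)\to0$. By the ergodic theorem, the Cesàro means of these probabilities tend to $\Pr(\mathcal B)P^0(\mathcal W_0)$. So $\Pr(\mathcal B)=0$ for every $\varepsilon>0$, and $\lambda_\ell\in\lambda'_\ell K_1$ almost surely on $\mathcal W_\ell$.

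Given $(\mathcal I_0,S_0)$, the redrawn past is independent of the original sequence. By Fubini's theorem we may freeze it at a typical value. It contains an occurrence of $W$, so Eqs. (6) and (2) write its mixed state as $vA_u(s)$ with $v\in V$. Then $\lambda'_\ell$ is spanned by $v\,g(uW,(s,t))$, where only the durations $t$ of the shared block vary. By (i), these points lie in countably many $N$-orbits. Thus $\lambda_\ell$ lies in countably many sets $\lambda NK_1=\lambda K_1N$ with $\lambda$ real.

The real points of the smooth variety $\lambda K_1$ form a real manifold of dimension $\dim_{\mathbb C}\lambda K_1$. The orbits of the identity component of $K_1(\mathbb R)$ in it have that same dimension. They are therefore open, and countable in number. This identity component lies in $N$, because its Lie algebra lies in $\mathfrak n$. So the real points of $\lambda K_1N$ lie in countably many $N$-orbits. Since $S_0$ takes finitely many values, the Claim follows.

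*Step 5: Absolute continuity and dimension.*

By Eq. (1), it suffices to work under the product of $P^0$ with Lebesgue measure in $a$. In case (a) we also fix the letter history.

The word $z$ of (iv) almost surely occurs in the past. Partition the pasts according to its last occurrence, the subsequent letters, the symbol $X_0$, and the interval containing $a$. Say that $z$ ends just before event $n\le0$. Write $(t,s,t')$ for its durations, and put $s''=(\tau_n,\dots,\tau_{-1})$. Partition further according to the $N$-orbit $\Lambda$ containing $\lambda_n$. By the Claim, countably many cells suffice.

Given the letters and the events before this occurrence, $(t,s,t',s'')$ has a joint density. By Eq. (7),

$$\lambda_n=\lambda^*g(z,(t,s,t')),$$

where $\lambda^*$ depends only on $t$ and the earlier events. By (i) and (iv), the map $s\mapsto\lambda_n$ is almost everywhere a local submersion into an $N$-orbit. Submersions pull null sets back to null sets. So, on each cell, $(\lambda_n,t',s'',a)$ has an absolutely continuous law on the product of $\Lambda$ with a box.

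By Eqs. (6), (2), and (3), we have $\sigma=\Psi(\lambda_n,t',s'',a)$, with $\Psi$ analytic on an open set carrying this law. The rank of $\Psi$ is locally constant off a null set. The constant-rank theorem covers the remainder by countably many patches. On each patch, $\Psi$ is a submersion onto an analytic submanifold of some dimension $k$. The law of $\sigma$ on that patch is therefore absolutely continuous on that submanifold.

It remains to check that $k=\kappa$. Varying $(s,t',s'',a)$ moves the argument of $\Psi$ in every direction, so $\kappa\ge k$. Conversely, vary any finite set of past durations, and apply Eq. (7) from an occurrence of $W$ preceding all of them. By (i), $\lambda_n$ moves smoothly within $\Lambda$. The variation of $\sigma$ still factors through $\Psi$, so $\kappa\le k$. ∎

The same proof applies to $\eta_0$ in place of $\sigma$. Under the hypotheses of (b), the law $\nu$ of $\eta_0$ under $P^0$ is thus also a countable mixture of absolutely continuous laws on analytic manifolds.

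Some hypothesis is necessary in (b). Take one symbol and two hidden states, with switching probability $3/8$. Let $\beta_+$ and $\beta_-$ be the uniform densities on $(1,2)$ and $(2,3)$, and set

$$\phi_1=\tfrac13(2\beta_++\beta_-),\qquad\phi_2=\tfrac13(\beta_++2\beta_-).$$

These are linearly independent, but not on any one piece. The bias $b=\eta(1)-\eta(2)$ evolves by

$$b\mapsto\frac{3b\pm1}{4(3\pm b)} .$$

On $[-\frac14,\frac14]$ these two maps have disjoint images and positive slopes below $1/3$. Each has conditional probability at most $2/3$. So $b$ has a nonatomic law on a null Cantor set.

For $a<1$ the causal state determines $(a,b)$, so these causal states form a Cantor family of disjoint arcs. There $\kappa=1$, yet no countable union of curves carries the law. Replacing $\beta_\pm$ by smooth bumps gives the same conclusion. Hence "analytic" cannot be weakened to "$C^\infty$" in either part of Theorem 1.

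We turn to statistical complexity. Let $\sigma_\varepsilon$ be the cube containing $\sigma$ in a grid of mesh $\varepsilon$. Following Ref. [7], define

$$d_\mu=\lim_{\varepsilon\to0}\frac{\mathrm H[\sigma_\varepsilon]}{\log(1/\varepsilon)} .$$

The half-lines of Ref. [1] have dimension one. In general the dimension is an average.

**Proposition 2.** *Under the hypotheses of Theorem 1(b), the limit exists and $d_\mu=\mathbb E_P[\kappa]$. For every piecewise-analytic HSMM, the lower limit is at least $\mathbb E_P[\kappa]$.*

**Proof.** Refine the decomposition in Theorem 1(b) into disjoint pieces of weights $c_j$. We may arrange that each has a bounded density on a compact part of a $k_j$-dimensional manifold. Such a piece meets $O(\varepsilon^{-k_j})$ cubes and gives each mass $O(\varepsilon^{k_j})$. Its entropy is therefore $\mathrm H_j=k_j\log(1/\varepsilon)+O(1)$. For every $L$,

$$\sum_{j\le L}c_j\mathrm H_j\le\mathrm H[\sigma_\varepsilon]\le\sum_{j\le L}c_j\mathrm H_j+\log(L+1)+D\log(1+1/\varepsilon)\sum_{j>L}c_j .$$

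Divide by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $L\to\infty$.

For the second claim, apply this argument given $Z_{<0}$. Then use $\mathrm H[\sigma_\varepsilon]\ge\mathrm H[\sigma_\varepsilon\mid Z_{<0}]$ and Fatou's lemma. ∎

For typical fully connected models, the rank can be read from the recent symbols.

**Proposition 3.** *Partition the hidden states into at least two classes $C_x$, of sizes $n_x$. Let each $i\in C_x$ emit $x$ with a fixed dwell-time density $\phi_i$, and assume (C). Consider the stochastic matrices $T$ with $T_{ij}>0$ exactly when $i$ and $j$ lie in different classes. For Lebesgue-almost every such $T$, almost surely*

$$\kappa=\min\{\,n_{X_0},\ n_{X_{-1}},\ n_{X_{-2}}+1,\ n_{X_{-3}}+2,\ \dots\},\tag{10}$$

*and $d_\mu$ is the mean of this minimum under $P$.*

**Proof.** Every letter is separated, so Proposition 2 applies. By Proposition 1, $\sigma$ and $(p,a)$ have the same level sets on the parameter manifolds of Step 5. They therefore have the same rank almost everywhere. So $\kappa$ is one plus the rank of $p$ with respect to past durations.

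Let $q_k=P^0(S_k=\cdot\mid Y_{\le k})$, a probability vector on $C_{X_k}$. Let $T_{xy}$ denote the blocks of $T$, and let $\Delta_y(t)=\operatorname{diag}(\phi_i(t))_{i\in C_y}$. Then

$$q_k\propto q_{k-1}T_{X_{k-1}X_k}\Delta_{X_k}(\tau_k),\qquad p\propto q_{-1}T_{X_{-1}X_0}.$$

The vector $p$ lies in a simplex of dimension $n_{X_0}-1$. For each $j\ge1$, it is also a function of $q_{-j}$ and $j-1$ later durations. This proves the upper bound in Eq. (10).

We next construct a matrix $T^*$ attaining the bound. Let $e_y$ be uniform on $C_y$. Choose $t_y$ at which all the densities on $C_y$ are positive. If $n_y\ge2$, linear independence lets us also require that the normalized vector $e_y\Delta_y(t)$ has a nonzero derivative $f_{y,1}$ at $t_y$. Let $b_y$ be the value of that normalized vector at $t_y$. Extend $f_{y,1}$ to a basis $f_{y,1},\dots,f_{y,n_y-1}$ of the zero-sum vectors.

Let $L_y$ be the derivative at $e_y$ of the normalized map $p\mapsto p\Delta_y(t_y)$. It is invertible on zero-sum vectors. Define a linear map $B_{xy}$ into the zero-sum vectors by $b_xB_{xy}=0$ and

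$$f_{x,i}B_{xy}L_y=\begin{cases}f_{y,i+1},&i<n_y-1,\\ f_{y,1},&i=n_y-1,\\ 0,&i>n_y-1.\end{cases}$$

For small $\varepsilon>0$, the blocks $T^*_{xy}=(\mathbf 1e_y+\varepsilon B_{xy})/(|\mathcal A|-1)$, for $x\neq y$, define an admissible matrix.

Start from $b_x$ and use the durations $t_y$. The posterior after each symbol $y$ is then $b_y$. Suppose that, before a step from $x$ to $y$, its derivatives in the earlier durations span $f_{x,1},\dots,f_{x,k}$. Then the intermediate vector $p$ has rank $\min(k,n_y-1)$. After the step, the derivatives span $f_{y,1},\dots,f_{y,k'}$, with $k'=\min(k+1,n_y-1)$. By induction, the bound is attained along every word with at least $\max_xn_x$ varying durations.

By analyticity, for almost every $T$ and every such word, the bound is attained at almost every choice of initial posterior and durations. Let $x_*$ label a smallest class. It now suffices to prove that $q_k$ has an absolutely continuous law on its simplex when $X_k=x_*$, since we can start from a sufficiently early visit to $x_*$.

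Take a cycle of symbols through $x_*$, of length at least $\max_xn_x$, with durations $t_y$. Its matrix product is positive. Its normalized Perron vector $b(T)$ is analytic in $T$ and equals $b_{x_*}$ at $T^*$. Starting from $b(T)$, the posterior after one cycle has full rank $n_{x_*}-1$ in the durations when $T=T^*$, and hence for almost every $T$. Enough repetitions of the cycle, with nearby durations, bring any posterior close to $b(T)$. So full rank occurs at $x_*$ with positive probability.

For almost every $T$, the products between visits to $x_*$ are almost surely invertible. Indeed, their determinants are polynomial in $T$ and analytic in the durations. They are nonzero almost everywhere at a boundary matrix whose blocks send the first $n_{x_*}$ states of each class, in order, to the first $n_{x_*}$ states of every other class.

Thus the rank of $q_k$ in the past durations cannot decrease from one visit to the next. By stationarity and ergodicity it is constant, and hence full almost surely. Finitely many durations have a joint density given the earlier past, so full rank implies absolute continuity. ∎

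For example, take three symbols with class sizes $2,3,3$, and let $x_*$ be the first. For almost every $T$,

$$d_\mu=3-P(X_0=x_*\text{ or }X_{-1}=x_*).$$

This lies strictly between $2$ and $3$, although the causal states have densities on surfaces and three-dimensional regions. A noninteger statistical complexity dimension therefore need not indicate a fractal.

## IV. Informational Architecture

Let $\mathrm H_L$ be the entropy, in nats, of a window of length $L$. We use counting measure for the symbols and the number of boundaries, and Lebesgue measure for the ordered boundary times. The entropy rate is $h_\mu=\lim_{L\to\infty}\mathrm H_L/L$.

The next formula combines Blackwell's integral [4] with Papangelou's intensity formula [19]. The method is theirs. We include it to complete the extension of Ref. [1].

**Theorem 2.** *For any HSMM whose functions $f_{ix}(t)=[A_x(t)\mathbf 1]_i$ satisfy $\int f_{ix}\log^+f_{ix}<\infty$,*

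$$h_\mu=-\frac1m\int\nu(d\eta)\sum_x\int_0^\infty\eta A_x(t)\mathbf 1\,\log\big(\eta A_x(t)\mathbf 1\big)\,dt ,\tag{11}$$

*where $\nu$ is the law of $\eta_0$ under $P^0$.*

**Proof.** Put $\Phi_{ix}(a)=\int_a^\infty f_{ix}$. Given the hidden history, with $S_0=i$, $X_0=x$, and age $a$, boundaries leading to symbol $y$ have intensity

$$\hat\iota_y=[A_x(a)\bar A_y(0)\mathbf 1]_i\,/\,\Phi_{ix}(a).$$

The triple $(i,x,a)$ has density $\pi_i\Phi_{ix}(a)/m$, and $-\int f_{ix}\log\Phi_{ix}\le1$. Hence $\mathbb E[\hat\iota_y\log^+\hat\iota_y]<\infty$.

Let $\iota_y^t$ be the conditional expectation of $\hat\iota_y$ given the last $t$ units of observed time, and put $\psi(v)=v-v\log v$. The likelihood of a marked point process is the product of its intensities at its points, times the exponential of minus its integrated total intensity [20, Ch. 14]. Taking expectations and using stationarity gives

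$$\mathrm H_L=\mathrm H[X_0]+\int_0^L\sum_y\mathbb E\,\psi(\iota^t_y)\,dt .$$

By martingale convergence, $\iota_y^t\to\iota_y^\infty$. By Jensen's inequality and the bound above, the $\psi(\iota_y^t)$ are uniformly integrable. So $h_\mu=\sum_y\mathbb E\,\psi(\iota^\infty_y)$.

Write $\Phi_x(a)=\eta_0\bar A_x(a)\mathbf 1$ and $\rho_{xy}(a)=\eta_0A_x(a)\bar A_y(0)\mathbf 1$. Then $\iota_y^\infty=\rho_{xy}(a)/\Phi_x(a)$ when $X_0=x$, and $\sum_y\rho_{xy}=-\Phi_x'$. Equation (1) gives

$$\begin{aligned}m\,h_\mu&=\mathbb E^0\sum_x\int_0^\infty\Big(-\Phi_x'\,(1+\log\Phi_x)-\sum_y\rho_{xy}\log\rho_{xy}\Big)da\\&=\mathrm H[X_0,\tau_0,X_1\mid Y_{<0}]-\mathrm H[X_0\mid Y_{<0}].\end{aligned}$$

These entropies are taken under $P^0$. They are finite by the hypothesis and $m<\infty$. By stationarity, $\mathrm H[X_1\mid Y_{\le0}]=\mathrm H[X_0\mid Y_{<0}]$. The chain rule leaves $m\,h_\mu=\mathrm H[Y_0\mid Y_{<0}]$, which is Eq. (11). ∎

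Under the hypotheses of Theorem 1(b), the outer integral is a countable sum of integrals against densities on manifolds. For a diagonal model whose past determines its hidden state, it reduces to

$$h_\mu=\sum_i\frac{\pi_i}{m}\Big(\mathrm H[X_0\mid S_0=i]-\int_0^\infty\phi_i\log\phi_i\Big).$$

The second term is the expression in Theorem 2 of the April 2017 version of Ref. [1]. The first term vanishes when each state emits a single symbol, and must be included otherwise.

## V. Conclusion

The half-lines that describe unifilar processes are the one-dimensional case of a more general geometry. For piecewise-analytic generators, the causal states have densities on manifolds once the letter history is fixed. A single separated letter, or a periodic letter sequence, removes the need for that conditioning. Statistical complexity then diverges with the resolution at a rate equal to a mean Jacobian rank.

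Two questions remain. We have not computed the constant term of $\mathrm H[\sigma_\varepsilon]$, which is the analog of the differential $C_\mu$ in Ref. [1]. Doing so would require quantitative control of the densities. Also, when no letter is separated and the letters are not periodic, we have only the lower bound $\mathbb E_P[\kappa]$ on the dimension. The additional contribution of the letter history is left open.
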